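\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]

\title{A short complexity proof for non-monotone direct search in deterministic and stochastic derivative-free optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-$M$ direct search tests each trial point against the worst of the last $M$ accepted points. Ding, Tran, and Vicente showed that, with random directions and noisy function values, it needs $\mathcal O(\epsilon^{-2})$ iterations in expectation to bring the gradient norm below~$\epsilon$. Their proof tunes a merit function so that it gains on both successful and unsuccessful iterations, and then invokes a renewal-reward theorem. We give a self-contained proof, about one page long, that needs neither step. A geometrically weighted maximum accounts for the unsuccessful iterations, and the logarithm of the stepsize accounts for the successful ones. A combination of the two decreases by a constant in expectation, so the bound follows by telescoping. The proof recovers the original constants and allows a noise parameter twice as large. It also covers arbitrarily small initial stepsizes.
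\end{abstract}

\section{Introduction}

We are concerned with the problem
\[
\min_{x\in\mathbb R^n} f(x),
\]
where $f$ is smooth and bounded below, and only its values, possibly corrupted by noise, can be observed. A direct-search method tries a step of length $\Delta_k$ from its iterate $X_k$. It multiplies the stepsize by $\gamma>1$ if the step is accepted and by $\theta\in(0,1)$ if it is not. Under the max-$M$ rule, the step is accepted when the trial value lies at least $c\Delta_k^2$ below the largest value at the last $M$ accepted points. The quantity to be bounded is
\[
T_\epsilon=\inf\{k\ge0:\|\nabla f(X_k)\|\le\epsilon\}.
\]
The difficulty has three sources: the values $f(X_k)$ can go up, noise can cause a bad step to be accepted, and random directions leave the stepsize without a positive lower bound.

\subsection{Literature review}

The max-type rule goes back to the line search of Grippo, Lampariello, and Lucidi~\cite{GLL}, whose worst-case complexity was studied in~\cite{CST}. For monotone direct search, $\mathcal O(\epsilon^{-2})$ bounds were obtained in~\cite{Vic} for positive spanning sets and in~\cite{GRVZ} for random directions. Noisy values were treated in~\cite{Dza} and, under tail bounds on the error, in~\cite{RVZ,DRV}.

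Ding, Tran, and Vicente~\cite{DTV} analyzed max-$M$ direct search. Their main result is the stochastic bound \cite[Theorem~4.3]{DTV}, and its proof has two stages. The first constructs a merit function $\Phi_k$, a maximum of stored values corrected by multiples of $\Delta_k^2$, whose expected decrease is at least $\nu\Delta_k^2$ at every iteration. This involves solving a system of equations for the coefficients and a case analysis on the true decrease. The second stage converts this decrease into a bound on $E[T_\epsilon]$ through the renewal-reward theorem of Blanchet, Cartis, Menickelly, and Scheinberg~\cite{BCMS}, as extended in~\cite{DRV}.

Counting arguments are an alternative to the second stage; see~\cite{GRVZ,CS}. A recent one, due to Dzahini, Shashaani, and Cartis~\cite[Theorem~2.1]{DSC}, derives an expected bound from $E[\sum_k\Delta_k^2]<\infty$ without renewal theory. It is stated for bounded stepsizes, reciprocal update factors, and a success probability above $1/2$. Even if adapted to the present method, it would need the first stage to supply the summability.

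Our use of a logarithm comes from the analysis of evolution strategies. Akimoto, Auger, and Glasmachers~\cite{AAG} put logarithmic stepsize penalties into a potential and bound a hitting time by additive drift~\cite{HY}. The drift of the logarithm of the stepsize also appears in the non-convex analysis~\cite{ES}.

\subsection{Our contributions}

We replace the two stages by a single drift inequality (Theorem~\ref{thm:main}). The idea of correcting the stored values by multiples of $\Delta_k^2$ belongs to~\cite{DTV}, and we keep it. Our observation is that the corrected maximum \emph{need not decrease on successful iterations}. Its coefficients can then be plain powers of~$\gamma$, the noise is absorbed by one inequality, and no stopping-time theorem, counting argument, or bound on $\sum_k\Delta_k^2$ is required.

Theorem~\ref{thm:main} implies both expected bounds of~\cite{DTV}, Theorems~3.9 and~4.3, with their constants. This is checked in Appendix~\ref{app}, where we also show that those two statements need a lower bound on the initial stepsize, which they leave implicit. Theorem~\ref{thm:main} needs none. For completeness, Section~\ref{sec:det} gives a direct proof of the remaining bound, \cite[Theorem~3.5]{DTV}.

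\section{Merit function design}\label{sec:merit}

Fix an integer $M>1$, constants $c>0$ and $0<\theta<1<\gamma$, a point $X_0$, and a stepsize $\Delta_0>0$. The methods below store $M$ points $X_k^0,\dots,X_k^{M-1}$, newest first, all equal to $X_0$ at the start. The iterate is $X_k=X_k^0$, and the reference value is
\[
R_k=\max_{0\le i<M}f(X_k^i).
\]
A successful iteration accepts a trial point $Y_k$ and sets
\begin{equation}\label{eq:update}
(X_{k+1}^0,\dots,X_{k+1}^{M-1})=(Y_k,X_k^0,\dots,X_k^{M-2}),\qquad \Delta_{k+1}=\gamma\Delta_k.
\end{equation}
An unsuccessful iteration keeps the stored points and sets $\Delta_{k+1}=\theta\Delta_k$.

The largest stepsize that can be reached while $X_k^i$ remains in memory is $\gamma^{M-1-i}\Delta_k$. A success does not change this number, since the point moves back one place while the stepsize gains a factor~$\gamma$. A failure multiplies it by~$\theta$. For a constant $b>0$, we therefore define
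\begin{equation}\label{eq:V}
V_k=\max_{0\le i<M}\Big\{f(X_k^i)-f^*+b\,\big(\gamma^{M-1-i}\Delta_k\big)^2\Big\},
\end{equation}
where $f^*$ is a lower bound on $f$. This has the form of \cite[(2.1)]{DTV}, with different coefficients. A failure lowers every term of the maximum, and a success creates only one new term.

Our merit function is, up to an additive constant,
\[
\Lambda_k=KV_k-\ln\Delta_k,
\]
with $K$ of order $\epsilon^{-2}$. When the stepsize is small, successes are frequent enough for $-\ln\Delta_k$ to decrease on average. When it is large, a success still lowers $-\ln\Delta_k$, and a failure lowers $KV_k$ by more than it raises $-\ln\Delta_k$.

\section{Max-$M$ direct search for deterministic functions}\label{sec:det}

We make the following assumption throughout.

\begin{assumption}\label{as:f}
We have $f\ge f^*$ on $\mathbb R^n$, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

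Given $\epsilon>0$ and a constant $\kappa\in(0,1]$ measuring the quality of the directions, let
\[
\delta_\epsilon=\frac{2\kappa\epsilon}{L+2c}.
\]
The next lemma is the standard fact that a short step in a good direction gives sufficient decrease.

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{as:f} hold. If $k<T_\epsilon$, $\Delta_k\le\delta_\epsilon$, and $d$ is a unit vector with $-\nabla f(X_k)^\top d\ge\kappa\|\nabla f(X_k)\|$, then $R_k-f(X_k+\Delta_kd)\ge c\Delta_k^2$.
\end{lemma}

\begin{proof}
Since $R_k\ge f(X_k)$ and $\nabla f$ is $L$-Lipschitz, the left-hand side is at least $\kappa\epsilon\Delta_k-\frac L2\Delta_k^2$. This is at least $c\Delta_k^2$ because $\Delta_k\le\delta_\epsilon$.
\end{proof}

The rest of this section is not used later. Let $\mathcal D$ be a positive spanning set of unit vectors with cosine measure at least~$\kappa$, so that every $v\in\mathbb R^n$ satisfies $v^\top d\ge\kappa\|v\|$ for some $d\in\mathcal D$. Under complete polling, iteration $k$ is successful when some $Y_k=X_k+\Delta_kd$, $d\in\mathcal D$, satisfies $R_k-f(Y_k)\ge c\Delta_k^2$. Here the classical arguments of~\cite{CST,Vic} suffice, with no merit function.

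\begin{theorem}[worst-case number of iterations]
Let Assumption~\ref{as:f} hold and let $\Delta_0\ge\delta_\epsilon$. Under complete polling,
\[
T_\epsilon\ln\frac1\theta\le\ln\frac{\Delta_0}{\theta\delta_\epsilon}+\frac{M(f(X_0)-f^*)}{c\theta^2\delta_\epsilon^2}\ln\frac\gamma\theta .
\]
\end{theorem}

\begin{proof}
Fix an integer $k\le T_\epsilon$. By Lemma~\ref{lem:descent}, an iteration before $T_\epsilon$ can fail only if its stepsize exceeds $\delta_\epsilon$. Hence $\Delta_0,\dots,\Delta_k\ge\theta\delta_\epsilon$. Let $v_1,\dots,v_N$ be the values at the points accepted before iteration~$k$. Put $v_j=f(X_0)$ for $j\le0$ and $h=c\theta^2\delta_\epsilon^2$. For $1\le j\le N$ we have $v_j\le\max(v_{j-1},\dots,v_{j-M})-h$, so $v_j\le f(X_0)-jh/M$ by induction. Thus $N\le M(f(X_0)-f^*)/h$. Taking logarithms in $\theta\delta_\epsilon\le\Delta_k=\Delta_0\theta^k(\gamma/\theta)^N$ gives the stated bound for every such $k$, and hence for $T_\epsilon$.
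\end{proof}

For $\kappa=1/\sqrt n$, the bounds on $N$ and $T_\epsilon$ are those of \cite[Theorem~3.5]{DTV}.

\section{Max-$M$ direct search for stochastic functions}\label{sec:sto}

Algorithm~\ref{alg} is the stochastic method of~\cite{DTV}. There the directions are uniform on the sphere and the estimates are independent. Our proof uses only the two assumptions stated below.

\begin{algorithm}[H]
\caption{Max-$M$ Direct Search with Random Directions and Estimated Values}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,1,\dots$}
\State Draw a unit vector $D_k$ and put $Y_k=X_k+\Delta_kD_k$.
\State Draw new estimates $F_k^i$ of $f(X_k^i)$, $0\le i<M$, and $F_k^Y$ of $f(Y_k)$.
\If{$G_k:=\max_iF_k^i-F_k^Y\ge c\Delta_k^2$}
\State Apply~\eqref{eq:update} (success).
\Else
\State Keep the stored points and put $\Delta_{k+1}=\theta\Delta_k$ (failure).
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

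Let $H_k=R_k-f(Y_k)$ be the true decrease and $e_k=G_k-H_k$ the error in its estimate. Let $\mathcal F_k$ be generated by everything drawn before iteration~$k$, and $\mathcal F_{k+1/2}$ by $\mathcal F_k$ and~$D_k$. Since $\theta^k\Delta_0\le\Delta_k\le\gamma^k\Delta_0$, the stored points, $V_k$, and $\ln\Delta_k$ are bounded for each~$k$. All the conditional expectations below are therefore finite. The following are Assumptions~3.3 and~4.1 of~\cite{DTV}.

\begin{assumption}\label{as:d}
For some $p\in(0,1]$ and all $k$, on the event $\{k<T_\epsilon\}$,
\[
P\big(-\nabla f(X_k)^\top D_k\ge\kappa\|\nabla f(X_k)\|\ \big|\ \mathcal F_k\big)\ge p.
\]
\end{assumption}

\begin{assumption}\label{as:e}
For some $p_0\in(0,1]$ and $\beta\ge0$, and for all $k$ and all $t>0$,
\[
P(e_k\ge0\mid\mathcal F_{k+1/2})\ge p_0,\qquad P(e_k\ge t\mid\mathcal F_{k+1/2})\le\frac{\beta\Delta_k^2}{t}.
\]
\end{assumption}

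The tail bound extends to $\mathcal F_{k+1/2}$-measurable $t>0$, by approximating $t$ from below with rationals. Exact function values are the special case $p_0=1$, $\beta=0$.

Write $\sigma_k=P(\text{iteration $k$ is successful}\mid\mathcal F_k)$ and $q=pp_0$. The first lemma is \cite[Lemma~4.1]{DTV}, and we include its short proof.

\begin{lemma}\label{lem:success}
Let Assumptions~\ref{as:f}, \ref{as:d}, and~\ref{as:e} hold. If $k<T_\epsilon$ and $\Delta_k\le\delta_\epsilon$, then $\sigma_k\ge q$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:descent}, the $\mathcal F_{k+1/2}$-measurable event $\{H_k\ge c\Delta_k^2\}$ has probability at least $p$ given $\mathcal F_k$. The event $\{e_k\ge0\}$ has probability at least $p_0$ given $\mathcal F_{k+1/2}$. Together they force a success, and the tower property gives the claim.
\end{proof}

We now fix the constant $b$ in~\eqref{eq:V} and a decrease rate $\rho$:
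\begin{equation}\label{eq:const}
b=\frac{c-\beta}{\gamma^{2M}-1},\qquad \rho=(1-\theta^2)b-\beta .
\end{equation}
Both are positive provided that
\begin{equation}\label{eq:beta}
\beta<\bar\beta:=\frac{c(1-\theta^2)}{\gamma^{2M}-\theta^2}.
\end{equation}
The value of $\beta$ prescribed in~\cite{DTV} is smaller than $\bar\beta/2$ (see Appendix~\ref{app}). The second lemma says that $V_k$ decreases in proportion to the probability of failure.

\begin{lemma}\label{lem:V}
Let Assumption~\ref{as:e} hold with $\beta<\bar\beta$. Then
\[
E[V_k-V_{k+1}\mid\mathcal F_k]\ge\rho\,(1-\sigma_k)\Delta_k^2 .
\]
\end{lemma}

\begin{proof}
Put $B_k=c\Delta_k^2-H_k$, so that success means $e_k\ge B_k$.

After a failure, each term in~\eqref{eq:V} drops by at least $(1-\theta^2)b\Delta_k^2$, and so does $V_k$. After a success, the terms of $V_{k+1}$ with $i\ge1$ are terms of $V_k$. Since $b\gamma^{2M}=b+c-\beta$, the term with $i=0$ is
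\[
f(Y_k)-f^*+b\gamma^{2M}\Delta_k^2=\big(R_k-f^*+b\Delta_k^2\big)+B_k-\beta\Delta_k^2\le V_k+B_k-\beta\Delta_k^2 .
\]
So a success raises $V_k$ by at most $(B_k-\beta\Delta_k^2)^+$, where $x^+=\max(x,0)$.

Let $\pi_k=P(e_k\ge B_k\mid\mathcal F_{k+1/2})$. Then $\pi_kB_k\le\beta\Delta_k^2$, by the tail bound if $B_k>0$ and trivially otherwise. Subtracting $\pi_k\beta\Delta_k^2$ gives $\pi_k(B_k-\beta\Delta_k^2)^+\le(1-\pi_k)\beta\Delta_k^2$. Hence
\[
E[V_k-V_{k+1}\mid\mathcal F_{k+1/2}]\ge(1-\pi_k)(1-\theta^2)b\Delta_k^2-(1-\pi_k)\beta\Delta_k^2=\rho(1-\pi_k)\Delta_k^2 .
\]
Conditioning on $\mathcal F_k$ finishes the proof, since $E[\pi_k\mid\mathcal F_k]=\sigma_k$.
\end{proof}

Adding the logarithm of the stepsize now gives the main result.

\begin{theorem}[expected number of iterations]\label{thm:main}
Let Assumptions~\ref{as:f}, \ref{as:d}, and~\ref{as:e} hold with $\beta<\bar\beta$, and suppose that $\mu:=q\ln\gamma+(1-q)\ln\theta>0$. Then, for every $\delta\in(0,\delta_\epsilon]$,
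\begin{equation}\label{eq:main}
E[T_\epsilon]\le\frac1\mu\left(\frac{q\ln(\gamma/\theta)\,V_0}{\rho\,\delta^2}+\ln\frac{\delta}{\Delta_0}\right),
\end{equation}
where $V_0=f(X_0)-f^*+b\gamma^{2M-2}\Delta_0^2$. In particular, $\delta=\delta_\epsilon$ gives $E[T_\epsilon]=\mathcal O(\epsilon^{-2})$.
\end{theorem}

\begin{proof}
Let $\ell=\ln(\gamma/\theta)$, so that $\mu=\ln\theta+q\ell$. Define
\[
z_k=\frac{\Delta_k^2}{\delta^2},\qquad \Lambda_k=\frac{q\ell}{\rho\delta^2}\,V_k-\ln\frac{\Delta_k}{\delta}.
\]
We have $q\ell>-\ln\theta\ge\frac12(1-\theta^2)$ and $V_k\ge b\Delta_k^2\ge\rho\Delta_k^2/(1-\theta^2)$. Hence $\Lambda_k\ge\frac12(z_k-\ln z_k)>0$.

The stepsize rule gives $E[\ln(\Delta_{k+1}/\Delta_k)\mid\mathcal F_k]=\ln\theta+\sigma_k\ell=\mu+(\sigma_k-q)\ell$. Together with Lemma~\ref{lem:V}, this yields
\[
E[\Lambda_k-\Lambda_{k+1}\mid\mathcal F_k]\ge\mu+\ell\,\big[\sigma_k-q+q(1-\sigma_k)z_k\big].
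\]
The bracket is non-negative on $\{k<T_\epsilon\}$. Indeed, if $z_k\le1$, then $\sigma_k\ge q$ by Lemma~\ref{lem:success}. If $z_k>1$, then the bracket is at least $\sigma_k(1-q)$. Since $\{k<T_\epsilon\}\in\mathcal F_k$, we obtain for every integer $N\ge1$
\[
\mu\,E[\min(T_\epsilon,N)]\le\sum_{k=0}^{N-1}E\big[\mathbf 1_{\{k<T_\epsilon\}}(\Lambda_k-\Lambda_{k+1})\big]=\Lambda_0-E\big[\Lambda_{\min(T_\epsilon,N)}\big]\le\Lambda_0 .
\]
Letting $N\to\infty$ gives $E[T_\epsilon]\le\Lambda_0/\mu$, which is~\eqref{eq:main}.
\end{proof}

\section{Conclusions and future work}

The expected complexity of max-$M$ direct search, with exact or noisy values, follows from one non-negative merit function with constant expected decrease. The memory and the tail of the noise are handled entirely in Lemma~\ref{lem:V}. The rest of the argument uses little beyond the multiplicative stepsize rule, so it may also be useful for line-search and trust-region methods.

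As in~\cite{DTV}, our expected bound grows like $\gamma^{2M}$, whereas the bound for complete polling is linear in~$M$. We have not addressed whether this gap can be closed, or whether the threshold $\bar\beta$ is sharp.

\appendix
\section{Comparison with the original constants}\label{app}

This appendix translates~\eqref{eq:main} into the notation of~\cite{DTV}. For directions drawn uniformly from the sphere, Theorems~3.9 and~4.3 of that paper state that
\begin{equation}\label{eq:old}
E[T_\epsilon-1]\le\frac{\ln\gamma}{\mu}\cdot\frac{\Phi_0}{\nu\theta^2\delta_\epsilon^2},\qquad\text{where}\quad \Phi_0=f(X_0)-f^*+\eta\Delta_0^2 .
\end{equation}
The constants $\eta>c_{M-1}>0$ and $\nu>0$ solve
\begin{equation}\label{eq:system}
\begin{gathered}
\nu=(\gamma^2-1)\Big(\frac{c_{M-1}}{1-\gamma^{2-2M}}-\eta\Big),\qquad (1-\theta^2)(\eta-c_{M-1})=\nu+\beta,\\
c=\theta^2c_{M-1}+(\gamma^2-\theta^2)\eta .
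\end{gathered}
\end{equation}
In the stochastic theorem $\beta=\nu$, and~\eqref{eq:system} is the definition given in the proof of \cite[Lemma~4.2]{DTV}. For exact values, $\beta=0$ and $p_0=1$, and the constants listed in \cite[Lemma~3.8]{DTV} satisfy~\eqref{eq:system} by substitution.

Inequality~\eqref{eq:old} cannot hold for all $\Delta_0>0$. Take $n=1$, $f(x)=x^2/2$, $X_0=2$, $\epsilon=1$, exact values, $\kappa=1$, $p=1/2$, and $\gamma\theta>1$. Since $|X_k-X_0|\le\Delta_0\gamma^k/(\gamma-1)$, we have $T_\epsilon\ge\log_\gamma((\gamma-1)/\Delta_0)$. This tends to infinity as $\Delta_0\to0$, while the bound in~\eqref{eq:old} stays bounded. So a logarithmic term like the one in~\eqref{eq:main} is unavoidable in general. The framework of~\cite{BCMS} starts the stepsize at or above its threshold, which in~\eqref{eq:old} is $\theta\delta_\epsilon$, and we make that condition explicit.

\begin{corollary}
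Let Assumptions~\ref{as:f}, \ref{as:d}, and~\ref{as:e} hold, with $\mu>0$ and constants as in~\eqref{eq:system}. Suppose that $D_k$ is uniform on the unit sphere given $\mathcal F_k$, and that $\Delta_0\ge\theta\delta_\epsilon$. Then~\eqref{eq:old} holds, even with $E[T_\epsilon]$ on the left. If $\Delta_0\ge\delta_\epsilon$, the factor $\theta^2$ can also be removed.
\end{corollary}

\begin{proof}
With $w=\eta-c_{M-1}$ and $s=\nu/(\gamma^2-1)$, system~\eqref{eq:system} reads
\[
\eta+s=\gamma^{2M-2}(w+s),\qquad(1-\theta^2)w=\nu+\beta,\qquad c=\gamma^2\eta-\theta^2w .
\]
Hence $(\gamma^{2M}-1)(w+s)=\gamma^2\eta-w+\nu=c-\beta$, and~\eqref{eq:const} gives
\[
b=w+s,\qquad \rho=\nu+(1-\theta^2)s,\qquad V_0=\Phi_0+s\Delta_0^2 .
\]
In particular $\rho>0$, which is equivalent to~\eqref{eq:beta}. Moreover, $\nu\Delta_0^2\le(1-\theta^2)\eta\Delta_0^2\le(1-\theta^2)\Phi_0$, so $V_0/\rho\le\Phi_0/\nu$.

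We may assume that $T_\epsilon>0$. By the symmetry of $D_0$, Assumption~\ref{as:d} then forces $q\le p\le1/2$. Since $\mu>0$, we get $q\ln(1/\theta)\le(1-q)\ln(1/\theta)<q\ln\gamma$, and so $q\ln(\gamma/\theta)\le\ln\gamma$. Now apply Theorem~\ref{thm:main} with $\delta=\theta\delta_\epsilon$, or with $\delta=\delta_\epsilon$ if $\Delta_0\ge\delta_\epsilon$. In both cases $\ln(\delta/\Delta_0)\le0$.
\end{proof}

The same relations give $\eta>\gamma^{2M-2}w$, so $c>(\gamma^{2M}-\theta^2)w$ and $\bar\beta>(1-\theta^2)w=\nu+\beta$. In the stochastic case, $\bar\beta$ is therefore more than twice the value $\beta=\nu$ required in~\cite{DTV}.

\end{document}
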